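\documentclass[10pt]{llncs}
\usepackage{times,latexsym,amssymb,amsmath}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\Box$}}
\newcommand{\collapse}{\mbox{NP $\subseteq$ P/poly}}

\title{Breaking Value Symmetry with Arbitrary Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The lexicographical constraint for breaking value symmetry is NP-hard to propagate. We show that, for some simple symmetries, every other choice of representatives is hard too. Suppose the values form classes of size $q$, each of which can be rotated independently. For every $0<\varepsilon\le1$ and every large enough constant $q$, any constraint which keeps between $1$ and $|O|^{1-\varepsilon}$ assignments from each orbit $O$ is NP-hard to propagate, under non-uniform reductions. For classes of $q\ge2$ interchangeable values, we prove NP-hardness under Turing reductions for every sound and complete constraint which treats the classes separately. This last restriction cannot be dropped. Unless \collapse, interchangeable pairs have a sound and complete constraint which is not NP-hard to propagate, although we do not claim that it is tractable.
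\end{abstract}

\section{Introduction}

The values in a constraint satisfaction problem are often symmetric. In a cyclic timetable, for instance, we may be able to rotate the time slots of each machine independently. The usual remedy is a constraint which keeps only the lexicographically least assignment in each orbit. Such a constraint is easy to check, but Walsh proved that it is NP-hard to propagate \cite{w07}. His proof depends on the lexicographical ordering. He later asked whether other orderings could break symmetry effectively, perhaps a different one in each orbit \cite{w12}.

We show that in general no choice of representatives makes propagation easy. For independent rotations of classes of a large constant size, every sound constraint which shrinks each orbit by a fixed power is NP-hard to propagate under non-uniform reductions (Theorem~\ref{main}). We assume nothing about how the constraint is defined. For classes of interchangeable values, every sound and complete constraint is hard if it treats the classes separately, or if it must be propagated together with disjoint constraints of constant arity (Theorems~\ref{tables} and~\ref{sep}). Finally, some such restriction is necessary for interchangeable pairs, the symmetry in Walsh's own proof, unless \collapse\ (Theorem~\ref{pairs}).

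\section{Background}

We write $[m]$ for $\{1,\ldots,m\}$. The \emph{density} of a subset of a finite set is the fraction of the set that it contains.

We consider variables $X_1,\ldots,X_n$ over the values $[k]\times[q]$. The value $(j,a)$ has \emph{class} $j$ and \emph{offset} $a$. Let $H$ be a transitive group of permutations of $[q]$. The group $H^k$ of value symmetries permutes the offsets in each class independently, and so partitions the assignments into \emph{orbits}. If $H$ is cyclic of order $q$, the classes can be \emph{rotated}. If $H$ is the symmetric group $\mathrm{Sym}(q)$, the values in each class are \emph{interchangeable}. Throughout, $q$ and $H$ are fixed whilst $n$ and $k$ grow.

A \emph{static method} $T$ gives a constraint for each $n$ and $k$. We identify this constraint with the set of assignments it keeps, and do not require it to be computable. The method is \emph{sound} iff it keeps at least one assignment from every orbit, and \emph{complete} iff it keeps at most one. For $0<\varepsilon\le1$, it is \emph{$\varepsilon$-effective} iff it keeps at most $2^n|O|^{1-\varepsilon}$ assignments from every orbit $O$. A complete method is $\varepsilon$-effective for every such $\varepsilon$.

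Given a domain for each variable, written as a bit vector, a \emph{support} is an assignment in $T$ that lies within the domains. Enforcing \emph{generalized arc consistency} (GAC) removes every value that is in no support. It empties a domain iff there is no support, and it can be done with $nkq$ tests for a support. We therefore say that $T$ is \emph{NP-hard to propagate} iff deciding whether a support exists is NP-hard.

All reductions take polynomial time. A \emph{non-uniform} reduction may also use polynomially long advice which depends only on the length of its input. A problem that is NP-hard in this sense has no polynomial algorithm unless \collapse.

\section{Static methods}

Our main result applies whenever $q$ is large and $H$ is not much larger. It covers rotations with $c=1$, and rotations with reflections with $c=2$.

\begin{mytheorem}\label{main}
For all $c\ge1$ and $0<\varepsilon\le1$ there is a constant $q_0$ such that the following holds. Let $q\ge q_0$, and let $H$ be transitive on $[q]$ with $|H|\le q^c$. Then every sound and $\varepsilon$-effective static method for $H^k$ is NP-hard to propagate under non-uniform many-one reductions.
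\end{mytheorem}

The idea is as follows. Assignments which use few classes have small orbits, so a sound method keeps a relatively large fraction of them. Assignments which use many classes have large orbits, so an effective method keeps a tiny fraction. By deleting offsets at random from the domains, we destroy all the kept assignments of the second kind, yet preserve many of the first. Enough survive to encode a covering problem.

We need three lemmas. The first combines known results.

\begin{mylemma}\label{gap}
For every $\delta>0$ there are constants $s\ge3$ and $\Delta$, and a polynomial-time map from 3-SAT formulae to binary constraint problems with label set $[s]$, with the following properties. The constraint graph is a bipartite $\Delta$-regular multigraph that depends only on the length of the formula. If the formula is satisfiable, some labelling satisfies every edge. Otherwise every labelling satisfies less than a fraction $\delta$ of the edges.
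\end{mylemma}
\myproof
Feige and Jozeph \cite[Theorem 5 and its proof]{fj} map 3-SAT to 3-SAT so that the clause--variable incidence graph of the output depends only on the size of the input. Satisfiable formulae remain satisfiable. For unsatisfiable ones, every assignment violates a constant fraction of the output clauses.

We apply four standard steps. Each preserves satisfiability, and changes the graph in a way that does not depend on the relations. We form the clause--variable constraint problem. We make it regular of constant degree by replacing vertices with expanders \cite{dinur}. We pass to its edge--vertex game, which is bipartite and biregular. These three steps keep the gap constant. We then repeat the game in parallel a constant number of times, which brings the satisfiable fraction below $\delta$ in the unsatisfiable case \cite{raz}.

Let the two sides now have degrees $a$ and $b$. Clone their vertices $a$ and $b$ times respectively, and replace each edge by a complete bipartite graph. The result is $ab$-regular. Choosing a random clone of each vertex shows that the best satisfiable fraction is unchanged. Finally, pad the label sets with labels that satisfy nothing.
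\myqed

\medskip
The second lemma says that any dense set of offsets survives a suitable random deletion. The deletion is described by very little information, and this is essential later. A \emph{profile} is a vector $(d_1,\ldots,d_n)$ of non-negative integers with sum at most $n/100$. The number of profiles is at most
\begin{equation}\label{count}
\sum_{d_1,\ldots,d_n\ge0}64^{\,n/100-\sum_i d_i}=2^{0.06n}(64/63)^n\le2^{0.09n}.
\end{equation}
Given a number $B$ and a profile, we \emph{sample} sets $U_1,\ldots,U_n\subseteq[q]$ by putting each offset into each $U_i$ independently with probability $\min(1,B^{d_i+2}/q)$.

\begin{mylemma}\label{profile}
Let $B\ge2^{400}$, and let $F\subseteq[q]^n$ have density at least $B^{-n/400}$. Then there is a profile for which $\prod_iU_i$ meets $F$ with probability at least $2^{-0.01n}$.
\end{mylemma}
\myproof
We define non-empty sets $F_i\subseteq[q]^i$, working down from $F_n=F$. The \emph{fibre} of $u\in[q]^{i-1}$ is $\{a:(u,a)\in F_i\}$. A non-empty fibre has \emph{level} $d$ iff its density in $[q]$ lies in $(B^{-d-1},B^{-d}]$. As $\sum_{d\ge0}2^{-d-1}=1$, the fibres of some level $d_i$ hold at least a fraction $2^{-d_i-1}$ of $F_i$. Let $F_{i-1}$ consist of those $u$ whose fibre has level $d_i$. Its density is at least $\frac12(B/2)^{d_i}$ times that of $F_i$.

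The set $F_0$ has density 1. Writing $J=\sum_id_i$, we get
\[
B^{J/2}\le(B/2)^J\le2^nB^{n/400}\le B^{n/200}.
\]
So $J\le n/100$, and we have a profile.

Now reveal $U_1,\ldots,U_n$ in turn. Suppose we have found some $u\in F_{i-1}$ in $U_1\times\cdots\times U_{i-1}$. Its fibre has more than $qB^{-d_i-1}$ elements, so $U_i$ misses it with probability at most $e^{-B}$. Hence we reach an element of $F$ with probability at least $(1-e^{-B})^n\ge2^{-0.01n}$.
\myqed

\medskip
The third lemma lets us choose labels freely at most coordinates of a dense set.

\begin{mylemma}\label{colour}
Let $Z$ be a finite set, and let $F\subseteq[\Lambda]^t\times Z$ have density $\theta>0$. Then there are colourings $\chi_v:[\Lambda]\to[s]$ for $v\in[t]$, a set $E\subseteq[t]$, and a set $F'\subseteq Z$ of density at least
\[
\theta\,4^{-t}\left(\frac{\Lambda}{4s^2}\right)^{|E|}
\]
with the following property. For every $z\in F'$ and $\sigma\in[s]^t$ there is some $y$ with $(y,z)\in F$ and $\chi_v(y_v)=\sigma_v$ for all $v\notin E$.
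\end{mylemma}
\myproof
We eliminate the $t$ coordinates one at a time. At coordinate $v$, split the current set into fibres by fixing all the other remaining coordinates.

Suppose at least half of its elements lie in fibres with fewer than $2s^2$ elements. Then we put $v$ into $E$, take any $\chi_v$, and project away coordinate $v$. This multiplies the density by at least $\Lambda/(4s^2)$.

Otherwise, at least half lie in fibres with $2s^2$ or more elements. A random colouring misses some colour on such a fibre with probability at most $se^{-2s}\le1/2$. So for some $\chi_v$, the fibres which contain every colour hold at least a quarter of the elements. We keep these fibres and project. This multiplies the density by at least $1/4$.

Let $F'$ be the final set. Given $z$ and $\sigma$, restore the coordinates in reverse order. For each $v\notin E$, choose an element of colour $\sigma_v$ from the fibre.
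\myqed

\medskip
\noindent{\bf Proof of Theorem~\ref{main}:\ \ }
Put $g=(1200c+1)/\varepsilon$. Apply Lemma~\ref{gap} with $\delta=1/(32000g^2)$ to get $s$ and $\Delta$. Define the constants
\[
w=10\cdot2^s,\qquad r=w\Delta/2,\qquad \Lambda=4s^2\,2^{100r},\qquad q_0=(16\Lambda)^r.
\]
Note that $r\ge40$. Let $q\ge q_0$, and put $B=q^{400c/r}\ge2^{400}$.

Fix the length of the formula. This fixes a constraint graph, say with vertex set $[t]$. We introduce $w$ variables for each edge, so $n=rt$. We introduce a class $(v,\lambda)$ for each vertex $v$ and each $\lambda\in[\Lambda]$, so $k=t\Lambda$. The next three steps construct the advice. They depend on the graph and on the method $T$, but not on the formula.

\smallskip
\noindent{\em Patterns.}
A \emph{pattern} gives a class to each variable. For a pattern $p$, let $T_p\subseteq[q]^n$ contain the vectors of offsets which complete $p$ to an assignment in $T$. Suppose $p$ uses $\rho$ classes. Each orbit with this pattern is a product of $\rho$ factors, each of size between $q$ and $|H|$. As $T$ is sound and $\varepsilon$-effective,
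\begin{equation}\label{density}
q^{-c\rho}\le |T_p|/q^n\le2^nq^{-\varepsilon\rho}.
\end{equation}
A pattern is \emph{local} iff each variable has a class $(v,\lambda)$ where $v$ is an endpoint of the variable's edge. There are $(2\Lambda)^n$ local patterns. A pattern is \emph{wide} iff it uses at least $gt$ classes.

Each $y\in[\Lambda]^t$ and $z\in\{0,1\}^n$ define a local pattern $p(y,z)$. The bit $z_i$ selects an endpoint $v$ of the edge of $X_i$, and $X_i$ gets the class $(v,y_v)$. This pattern uses at most $t$ classes.

\smallskip
\noindent{\em Deleting offsets.}
By (\ref{density}), every $T_{p(y,z)}$ has density at least $q^{-ct}=B^{-n/400}$, so Lemma~\ref{profile} gives it a profile. By (\ref{count}), a fraction at least $2^{-0.09n}$ of the pairs $(y,z)$ get the same profile. Sample $U_1,\ldots,U_n$ with this profile, and let
\[
F=\{(y,z): T_{p(y,z)}\mbox{ meets }\textstyle\prod_iU_i\}.
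\]
The expected density of $F$ is at least $2^{-0.1n}$.

A given vector of offsets lies in $\prod_iU_i$ with probability at most $B^{3n}q^{-n}=q^{1200ct-n}$. By (\ref{density}), the probability that $\prod_iU_i$ meets $T_p$ for some wide local pattern $p$ is therefore at most
\[
(2\Lambda)^n\cdot2^nq^{n-\varepsilon gt}\cdot q^{1200ct-n}=(4\Lambda)^nq^{-t}\le4^{-n}.
\]
As $2^{-0.1n}-4^{-n}\ge2^{-0.1n-1}$, we can fix the sets $U_i$ so that $F$ has density at least $2^{-0.1n-1}$ and
\begin{equation}\label{narrow}
T_p\cap\textstyle\prod_iU_i=\emptyset\quad\mbox{for every wide local pattern }p.
\end{equation}

\smallskip
\noindent{\em Live edges.}
Apply Lemma~\ref{colour} to $F$, with $Z=\{0,1\}^n$. As $2t+1\le0.1n$, the set $F'$ has density at least $2^{-0.2n+100r|E|}$. Hence $|E|\le t/500$ and $|F'|\ge2^{0.8n}$.

The Sauer--Shelah lemma \cite{sauer,shelah} says that a set of more than $\sum_{i\le d}\binom ni$ binary vectors takes all possible values on some $d+1$ coordinates. Since $\sum_{i\le n/5}\binom ni\le2^{0.73n}$, there is a set $I$ of more than $n/5$ variables on which $F'$ takes all possible values.

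Call an edge \emph{live} iff it has no endpoint in $E$, and at least $2^s=w/10$ of its variables are in $I$. At least $1/9$ of the edges meet the second condition, since otherwise $|I|/n<1/9+(8/9)/10=1/5$. At most $1/250$ of the edges touch $E$. So at least $1/10$ of the edges are live. For each live edge $e$, choose distinct variables $X_{e,h}$ of $e$ in $I$, one for each subset $h\subseteq[s]$.

The advice consists of the sets $U_i$, the colourings $\chi_v$, and the choice of these variables.

\smallskip
\noindent{\em The domains.}
Given a formula, let $R_e\subseteq[s]^2$ be the relation which Lemma~\ref{gap} puts on the edge $e=(u,v)$. By default, a variable $X_i$ of $e$ may take any class at $u$ or $v$, with any offset in $U_i$. We restrict the variables $X_{e,h}$ further:
\begin{itemize}
\item $X_{e,h}$ may take class $(v,\lambda)$ only if $\chi_v(\lambda)\notin h$;
\item $X_{e,h}$ may take class $(u,\lambda)$ only if $(\chi_u(\lambda),b)\in R_e$ for some $b\in h$.
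\end{itemize}

Suppose a labelling $\sigma$ satisfies every edge. Let the bit of $X_{e,h}$ select $v$ if $\sigma_v\notin h$, and $u$ otherwise. These bits all lie in $I$, so they extend to some $z\in F'$. Lemma~\ref{colour} gives $y$ with $(y,z)\in F$ and $\chi_v(y_v)=\sigma_v$ outside $E$. The pattern $p(y,z)$ obeys both restrictions, with $b=\sigma_v$ in the second. By the definition of $F$, it can be completed to a support.

Conversely, suppose there is a support. Its pattern is local, so by (\ref{narrow}) it uses fewer than $gt$ classes. Let $L_v$ contain $\chi_v(\lambda)$ for each class $(v,\lambda)$ used. Then $\sum_v|L_v|<gt$. Consider a live edge $e=(u,v)$, and take $h=L_v$. The variable $X_{e,h}$ cannot be using a class at $v$. So it uses one at $u$, and $R_e$ meets $L_u\times L_v$.

Fewer than $t/40$ vertices have $|L_v|>40g$, and they touch fewer than $1/20$ of the edges. So at least $1/20$ of the edges are live and have both lists of size at most $40g$. Label each vertex with a random member of its list, or arbitrarily if the list is empty. In expectation, this satisfies a fraction at least $1/(20(40g)^2)=\delta$ of the edges. The formula is therefore satisfiable.
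\myqed

\medskip
The constant $q_0$ is very large, and we have not tried to reduce it. On the other hand, the hard instances have domains of constant size, and the method may leave exponentially many assignments in each orbit. Since the reduction is non-uniform, the result also applies to decompositions. Unless \collapse, no such method has a polynomial-size decomposition on which a polynomial-time local consistency achieves GAC. This includes singleton arc consistency, and any fixed level of strong consistency, on decompositions into binary constraints.

\section{Interchangeable values}

The group $\mathrm{Sym}(q)$ is too large for Theorem~\ref{main} to apply directly. However, it does apply once we join a constant number of variables together.

\begin{mytheorem}\label{tables}
For every $q\ge2$ there is a constant $m$ such that the following holds for every sound and complete method $T$ for classes of $q$ interchangeable values. Given table constraints on disjoint blocks of $m$ consecutive variables, deciding if some assignment in $T$ satisfies them is NP-hard under non-uniform many-one reductions.
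\end{mytheorem}
\myproof
Let $H=\mathrm{Sym}(q)^b$ act on itself by left multiplication. Choose $b$ so that $|H|$ is at least the constant $q_0$ for $c=\varepsilon=1$, and put $m=bq$. Take $kb$ classes of interchangeable values, indexed by $[k]\times[b]$. A block encodes the value $(j,(\pi_1,\ldots,\pi_b))\in[k]\times H$ by listing, for each $\ell\in[b]$, the offsets $\pi_\ell(1),\ldots,\pi_\ell(q)$ in class $(j,\ell)$.

The assignments in which every block encodes a value form a union of orbits, and the symmetries act on the encoded values as $H^k$. So $T$ induces a sound and complete method for $H^k$. A domain for an encoded variable is a table on its block. Now apply Theorem~\ref{main}.
\myqed

\medskip
For interchangeable values, it is natural to post one constraint for each class. A method is \emph{separable} iff it is a conjunction $T_1\wedge\cdots\wedge T_k$ of the following form. Each $T_j$ sees only the partial assignment formed by the variables that use class $j$. It accepts exactly one member of each $\mathrm{Sym}(q)$-orbit of such partial assignments, including the empty one. A separable method is sound and complete.

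Value precedence is separable, even with different variable and value orderings in each class. So is ordering the values in each class by frequency, with ties broken by first occurrence. All such methods are hard, and no advice is needed.

\begin{mytheorem}\label{sep}
For every $q\ge2$, every separable method for classes of $q$ interchangeable values is NP-hard to propagate under Turing reductions.
\end{mytheorem}

We first show that any rule for choosing representatives contains one of three gadgets. A \emph{rule} is a set $L$ of words over $[q]$ that contains exactly one word from each $\mathrm{Sym}(q)$-orbit of words of length at most 4. A \emph{gadget} is a word of length 3 or 4 in which three positions are named as \emph{ports} $\alpha,\beta,\gamma$. Any remaining position is either \emph{fixed} or \emph{optional}. A set of ports is \emph{allowed} iff the subword on these positions is in $L$. Here a fixed position must be included in the subword, and an optional one may be.

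\begin{mylemma}\label{gadget}
Every rule has a gadget of one of the following types.
\begin{enumerate}
\item[I.] $\emptyset$ and $\{\alpha,\beta,\gamma\}$ are allowed, and no other allowed set contains $\alpha$.
\item[II.] $\emptyset$, $\{\gamma\}$ and $\{\alpha,\beta\}$ are allowed, and no other allowed set contains $\alpha$.
\item[III.] The allowed sets are $\emptyset$ and all those containing $\alpha$.
\end{enumerate}
\end{mylemma}
\myproof
Rename the letters so that $1\in L$. Let $aa$ and $bc$, with $b\ne c$, be the words of length 2 in $L$.

Suppose $b,c\ne1$. The words $1bc$ and $bc1$ are in the same orbit, so one of them is not in $L$. Its only non-empty subwords in $L$ are $1$ and $bc$, so it has type II. Otherwise, by reversing all words if necessary, we may assume that $b=1$.

Let $xyy\in L$, where $x\ne y$. If $x\ne1$, then $x,xy\notin L$, and $xyy$ has type I with $\alpha$ first. So assume that $1yy\in L$.

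Suppose $a=1$. If $y=c$, then $1cc$ has type III with $\alpha$ first. If $y\ne c$, then $y,yy,1y\notin L$, and $1yy$ has type I with $\alpha$ last.

Suppose $a\ne1$. If $aa1\notin L$, its only non-empty subwords in $L$ are $1$ and $aa$, so it has type II. Assume then that $aa1\in L$, and let $uuvv\in L$, where $u\ne v$. This word has type I in each of three cases.
\begin{itemize}
\item If $u=1$, fix the first position and let $\alpha$ be the second. We have $1\in L$ and $11,11v\notin L$.
\item If $v=1$, fix the last position and let $\alpha$ be the third. We have $1\in L$ and $11,u11\notin L$.
\item If $u,v\ne1$, then $u,v,uv,uuv,uvv\notin L$. At least one of $uu$ and $vv$ is not in $L$. Let $\alpha$ be a position of that pair, and make any other position optional. \myqed
\end{itemize}

A method may use different rules for different classes and different variables. We deal with this by Ramsey's theorem and the following standard use of dependent random choice \cite{cfs}.

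\begin{mylemma}\label{embed}
Fix $d$ and $\eta>0$, and let $N$ be large enough. Let $W\subseteq[N]^d$ have density at least $\eta$. Consider a $d$-partite $d$-uniform hypergraph, possibly with repeated edges, that has at most $\sqrt N$ vertices and degree at most 3. In time polynomial in $N$ we can map its vertices injectively into $[N]$ so that every edge becomes a tuple of $W$.
\end{mylemma}
\myproof
We use induction on $d$, the case $d=0$ being trivial. Pick $6d$ independent random elements of $[N]$. Let $W'$ contain those $(d-1)$-tuples which each of these elements extends to a tuple of $W$. By convexity, the expected density of $W'$ is at least $\eta^{6d}$.

Call three $(d-1)$-tuples, not necessarily distinct, \emph{bad} iff they have fewer than $\sqrt N$ common extensions. A bad triple lies in $W'$ with probability at most $N^{-3d}$, and there are at most $N^{3d-3}$ triples. So some $W'$ has density at least $\eta^{6d}/2$ and contains no bad triple. We find it by trying all $N^{6d}$ choices.

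Delete the last part of the hypergraph, and embed the rest into $W'$ by induction. Each vertex of the last part then has at least $\sqrt N$ suitable images, so we can choose an unused one.
\myqed

\medskip
\noindent{\bf Proof of Theorem~\ref{sep}:\ \ }
We take $N$ variables and $2N$ classes, where $N$ is a large enough polynomial in the length of a 3-SAT formula. Class $N+i$ is \emph{private} to $X_i$. A variable is \emph{optional} iff we put its whole private class into its domain. Such a variable can always leave the first $N$ classes without violating anything. In particular, one test for a support tells us whether $T_j$ accepts a given partial assignment, for $j\le N$.

For each $j\le N$, colour every set of at most four variables by the words of offsets which $T_j$ accepts on exactly that set. Call a set of four variables \emph{homogeneous} for $j$ iff its subsets of equal size have equal colours. By Ramsey's theorem there is a constant $R$ such that any $R$ variables include a homogeneous set. So a fraction at least $1/\binom R4$ of the sets of four are homogeneous. Each of these determines a rule, and there are only constantly many rules. Hence for some rule $L$, the set
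\[
W=\{(j,i_1,\ldots,i_4): i_1<\cdots<i_4\mbox{ is homogeneous for $j$ with rule }L\}
\]
has density in $[N]^5$ at least a positive constant that depends only on $q$. We find $L$ and $W$ with polynomially many tests, and take a gadget for $L$ from Lemma~\ref{gadget}.

A \emph{copy} of the gadget consists of a class of its own and four variables, one for each position. Each variable gets in its domain the value of this class whose offset is the letter at its position. Unless we say otherwise, a position is filled by a new optional variable. A fixed position is filled by a new non-optional variable. If the word has length 3, the fourth variable gets no value from the class.

Below, each variable lies in at most three copies, always at the same position. So Lemma~\ref{embed} lets us place all the copies on tuples of $W$. Variables outside the copies get only their private class. A support then exists iff each non-optional variable can choose one of its copies, and each optional variable at most one, so that every copy is chosen by an allowed set of ports.

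We may assume that each Boolean variable occurs at least twice in the formula. As in \cite{tovey}, replace each occurrence by a new Boolean variable, and equate the new variables by cycles of implications. Each new variable $x$ has a literal $\ell_x$ which occurs once in an original clause and once in a cycle clause. The literal $\neg\ell_x$ occurs just once, in a cycle clause.

For types I and II, make a copy for each occurrence of a literal. Each clause is a non-optional variable at port $\alpha$ of the copies of its literals. An optional variable $Y_x$ is at port $\beta$ of the copy of $\neg\ell_x$ and of the first copy of $\ell_x$. A variable $Z_x$ is at port $\gamma$ of the copy of $\neg\ell_x$ and of the second copy of $\ell_x$. It is optional for type I and non-optional for type II.

A copy chosen by its clause needs port $\beta$. It also needs port $\gamma$ for type I, and forbids it for type II. So $Y_x$ and $Z_x$ prevent the clauses from choosing complementary literals, and a support gives a satisfying assignment. Conversely, given a satisfying assignment, let each clause choose a true literal, and supply the ports that this copy needs. For type II, each $Z_x$ chooses one of its two copies that no clause has chosen. All the other optional variables at ports take their private class. This gives a support.

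For type III, make a copy for each literal. Each Boolean variable is a non-optional variable at port $\alpha$ of the copies of its two literals. Each clause is a non-optional variable in the copies of its literals, at port $\beta$ for an original clause and at port $\gamma$ for a cycle clause. A clause can choose a copy iff the Boolean variable chooses it too. Again, a support exists iff the formula is satisfiable.
\myqed

\medskip
Thus the hardness which Walsh found for interchangeable values is shared by every method that breaks the symmetry completely, one class at a time.

\section{Interchangeable pairs}

It is tempting to expect that Theorem~\ref{main} holds for every $q\ge2$, and that Theorem~\ref{sep} holds without separability. Unless \collapse, both are false for $q=2$.

\begin{mytheorem}\label{pairs}
Unless \collapse, there is a sound and complete method for interchangeable pairs which is not NP-hard to propagate, even under non-uniform Turing reductions.
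\end{mytheorem}

The method keeps a random assignment from each orbit. We show that tests for a support can then be simulated, so they do not help to solve 3-SAT. Give an assignment which uses $\rho$ classes the \emph{mass} $\mu=2^{-\rho}$, so that each orbit has mass 1. A \emph{box} $D=\prod_iD_i$ is a product of non-empty domains. Its mass $\mu(D)$ is the expected number of supports.

We use a result of Jerrum and Sinclair \cite{js}. Weight each matching in a graph by the product of positive weights on its edges. Then a randomized algorithm can estimate the total weight within a factor $1\pm\eta$, and sample a matching in proportion to its weight within variation distance $\eta$. The time is polynomial in the size of the input, the largest edge weight and $1/\eta$.

\begin{mylemma}\label{sample}
For $q=2$, a randomized algorithm can estimate $\mu(D)$ within a factor $1\pm\eta$ with probability $1-\eta$, and sample from $D$ in proportion to $\mu$ within variation distance $\eta$, in time polynomial in $n$, $k$ and $1/\eta$.
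\end{mylemma}
\myproof
A \emph{configuration} is a partial assignment within $D$ that uses each class an even number of times. Its weight is the product of $|D_i|$ over the unassigned variables. An assignment which uses $\rho$ classes extends exactly $2^{n-\rho}$ configurations. So the total weight is $M=2^n\mu(D)$. Moreover, sampling a configuration by weight and completing it uniformly gives an assignment in proportion to $\mu$.

We build a graph with a vertex for each variable. For each class, list the pairs consisting of a variable and a value of this class in its domain. For the $\ell$th pair, add a triangle $a_\ell b_\ell c_\ell$, and a vertex $e_\ell$ joined to $b_\ell$ and to the variable. Join $c_\ell$ to $a_{\ell+1}$. A matching defines a partial assignment, in which a variable matched to $e_\ell$ takes the corresponding value. Call an unmatched vertex a \emph{hole} unless it is a variable.

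The partial assignment and the holes determine the matching. Indeed, as we move along a chain, the status of $e_\ell b_\ell$ is forced. Parity in the triangle then forces that of $c_\ell a_{\ell+1}$, and finally that of the triangle's own edges. In a chain without holes, $c_\ell a_{\ell+1}$ is used iff an odd number of the first $\ell$ pairs are used. So such a chain can be matched iff its class is used an even number of times. The matchings without holes therefore correspond exactly to the configurations.

Let the graph have $V$ vertices. Weight a matching by a factor $|D_i|$ for each unmatched variable $X_i$, and a factor $\omega=\eta/(4V^2)$ for each hole. A matching with $h$ holes uses at most $h$ classes an odd number of times. Unassigning one variable in each of these gives a configuration, and does not decrease the product of the $|D_i|$. Each configuration arises in this way from at most $V^{2h}$ matchings with $h$ holes. So the matchings with holes weigh at most $M\sum_{h\ge1}(\eta/4)^h\le\eta M/3$.

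Dividing by the product of all the vertex factors turns these weights into edge weights of size at most $\omega^{-2}$. We apply the result of Jerrum and Sinclair, rescaling $\eta$ by a constant.
\myqed

\medskip
\noindent{\bf Proof of Theorem~\ref{pairs}:\ \ }
For all $n$ and $k$, give each assignment $x$ an independent Poisson process of \emph{arrivals} on $[0,\infty)$, with rate $\mu(x)$. From each orbit, let $T$ keep the assignment with the earliest arrival. Almost surely $T$ is sound and complete.

Consider circuits with oracle gates that test for a support, described by at most $S$ bits. Their tests have $nk\le S$, and there are at most $S^24^S$ boxes and at most $S^24^S$ orbits of this size. Put $\tau=10S$, and count only arrivals before time $\tau$. With probability at least $1-2^{-S}$, the following hold whenever $nk\le S$.
\begin{enumerate}
\item[(a)] Every orbit has an arrival.
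\item[(b)] Every box of mass at least $\tau$ meets $T$.
\item[(c)] Every orbit, and every box of mass at most $2\tau$, has at most $12\tau^2$ arrivals.
\end{enumerate}
Indeed, each individual requirement fails with probability at most $e^{-\tau}$. For (b), this is because a box $D$ misses $T$ with probability $\prod_O(1-\mu(D\cap O))\le e^{-\mu(D)}$. For (c), it is the Chernoff bound for a Poisson variable with mean at most $2\tau^2$.

By Lemma~\ref{sample}, amplification, and fixing the random bits \cite{adleman}, there is a circuit of size polynomial in $S$ which calls every box with $\mu(D)\ge2\tau$ \emph{large} and every box with $\mu(D)\le\tau$ \emph{small}. Fix one such circuit for each $S$. To \emph{reveal} a set is to look at all its arrivals. We answer a test on a box $D$ by the following procedure.
\begin{itemize}
\item If $D$ is large, answer yes.
\item Otherwise, reveal $D$ and then the orbit of each arrival in $D$. Give up if any of these sets has more than $12\tau^2$ arrivals. Answer yes iff the earliest arrival of one of these orbits is in $D$.
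\end{itemize}
When (a)--(c) hold, this procedure is always right.

To deal with the advice, we play a game for each oracle circuit $C$, answering its tests by this procedure. In each round, we look for an input formula on which $C$ decides satisfiability correctly with probability less than $3/4$, conditional on everything revealed so far. If there is none, the game \emph{settles}. Otherwise we run $C$ on the first such formula, and the game is \emph{lost} unless $C$ outputs the right answer.

A game completes $10S$ rounds without settling or being lost with probability at most $(3/4)^{10S}\le2^{-4S}$. There are fewer than $2^{S+1}$ circuits. By the Borel--Cantelli lemma, we can fix the arrivals so that, for all large $S$, conditions (a)--(c) hold and every game settles or is lost within $10S$ rounds. This fixes $T$.

Suppose polynomial-size circuits with an oracle for $T$ decide 3-SAT. Take one such circuit $C$, with $S$ large and polynomial in the input length. Its game is never lost, so it settles within $10S$ rounds. By then, polynomially many boxes, orbits and arrivals have been revealed. Take as advice these sets, the assignments at which their arrivals occur, and the earliest arrival in each revealed orbit. If the unrevealed arrivals are drawn afresh, then $C$ is right on every input with probability at least $3/4$.

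We can draw them as they are needed. To reveal a small box or an orbit $A$, we take a Poisson number of samples from $A$ in proportion to $\mu$, with mean $\tau\mu(A)\le2\tau^2$. We discard those which lie in a set revealed before. For boxes we use Lemma~\ref{sample}, and for orbits the sampling is uniform. The orbit of any arrival from an earlier test has already been revealed. So new arrivals lie in new orbits, and the earliest arrival in such an orbit is a uniformly random one of its arrivals.

With inverse polynomial accuracy in each step, the total error of this simulation is below $1/12$. We thus decide 3-SAT with probability at least $2/3$, in polynomial time with polynomial advice. Fixing the random bits after amplification gives \collapse.
\myqed

\medskip
This does not give a polynomial propagator. It shows that a hardness proof for interchangeable pairs must assume more than soundness and completeness.

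\section{Related work}

Crawford {\it et al.} introduced lexicographical symmetry breaking constraints \cite{crawford}. Roney-Dougal {\it et al.} and Puget showed that value symmetry can be eliminated in polynomial time \cite{getree,puget}. Law and Lee defined value precedence \cite{ll}, and Walsh gave a propagator which is polynomial for a bounded number of classes \cite{w06}. Walsh proved that the lexicographical constraint is NP-hard to propagate in general \cite{w07}. Katsirelos {\it et al.} proved hardness for lexicographical constraints on generators \cite{knw09}, and for the {\sc DoubleLex} constraint \cite{knw10}. Each of these hardness results concerns a particular constraint.

Two earlier results go beyond particular constraints. Narodytska and Walsh showed that, for any ordering that can be efficiently ranked and unranked, there is a group for which recognising the least assignment is NP-hard \cite{nw}. Their group depends on the ordering, and permutes whole assignments. In Theorem~\ref{main} the group is a value symmetry, and is fixed before the method is chosen. Anders {\it et al.} showed that efficiently generating any complete predicate for row and column symmetry would put graph isomorphism in coNP \cite{abr}. Both results concern the cost of checking an assignment, which for value symmetry can be polynomial.

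Our proofs borrow several ideas. Papadimitriou {\it et al.} used the Sauer--Shelah lemma to prove hardness for an arbitrary range of outcomes in mechanism design \cite{pss}, and Daniely {\it et al.} extended this to larger alphabets \cite{dss}. Lemma~\ref{colour} is in the same spirit. Dell {\it et al.} used tests on random products of sets to count approximately \cite{dlm}, which suggested Lemma~\ref{profile}. The variables $X_{e,h}$ follow the set cover reduction of Lund and Yannakakis \cite{ly}. The gadgets in Lemma~\ref{gadget} were suggested by Feder's work on constraints with bounded occurrences \cite{feder}. The triangles in Lemma~\ref{sample} are due to Fisher \cite{fisher}, and McQuillan studied approximate counting with parity constraints \cite{mcq}. The game in Theorem~\ref{pairs} is a form of Unruh's presampling \cite{unruh}.

\section{Conclusion}

The cost of propagating value symmetry breaking constraints is not in general due to the lexicographical ordering. For independent rotations of large enough classes, every sound method that shrinks each orbit by a fixed power is NP-hard to propagate under non-uniform reductions. For interchangeable values, every separable method is NP-hard to propagate. For interchangeable pairs, however, soundness and completeness alone do not imply NP-hardness unless \collapse. Two questions remain. We do not know the smallest size of class for which rotations are always hard. Nor do we know whether interchangeable values have a sound and complete method, necessarily not separable unless P $=$ NP, that can be propagated in polynomial time.

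\begin{thebibliography}{99}
\bibitem{adleman} L. Adleman. Two theorems on random polynomial time. FOCS, 1978.
\bibitem{abr} M. Anders, S. Brenner, G. Rattan. The complexity of symmetry breaking beyond lex-leader. CP, 2024. arXiv:2407.04419.
\bibitem{cfs} D. Conlon, J. Fox, B. Sudakov. Ramsey numbers of sparse hypergraphs. Random Structures and Algorithms 35, 2009.
\bibitem{crawford} J. Crawford, M. Ginsberg, E. Luks, A. Roy. Symmetry-breaking predicates for search problems. KR, 1996.
\bibitem{dss} A. Daniely, M. Schapira, G. Shahaf. Inapproximability of truthful mechanisms via generalizations of the VC dimension. STOC, 2015.
\bibitem{dlm} H. Dell, J. Lapinskas, K. Meeks. Approximately counting and sampling small witnesses using a colourful decision oracle. SODA, 2020.
\bibitem{dinur} I. Dinur. The PCP theorem by gap amplification. J. ACM 54(3), 2007.
\bibitem{feder} T. Feder. Fanout limitations on constraint systems. Theoretical Computer Science 255, 2001.
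\bibitem{fj} U. Feige, S. Jozeph. Universal factor graphs. ICALP, 2012. arXiv:1204.6484.
\bibitem{fisher} M. Fisher. On the dimer solution of planar Ising models. J. Mathematical Physics 7, 1966.
\bibitem{js} M. Jerrum, A. Sinclair. Approximating the permanent. SIAM J. Computing 18(6), 1989.
\bibitem{knw09} G. Katsirelos, N. Narodytska, T. Walsh. Breaking generator symmetry. arXiv:0909.5099, 2009.
\bibitem{knw10} G. Katsirelos, N. Narodytska, T. Walsh. On the complexity and completeness of static constraints for breaking row and column symmetry. CP, 2010.
\bibitem{ll} Y.C. Law, J.H.M. Lee. Global constraints for integer and set value precedence. CP, 2004.
\bibitem{ly} C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. J. ACM 41(5), 1994.
\bibitem{mcq} C. McQuillan. Approximating Holant problems by winding. arXiv:1301.2880, 2013.
\bibitem{nw} N. Narodytska, T. Walsh. Breaking symmetry with different orderings. CP, 2013. arXiv:1306.5053.
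\bibitem{pss} C. Papadimitriou, M. Schapira, Y. Singer. On the hardness of being truthful. FOCS, 2008.
\bibitem{puget} J.-F. Puget. Breaking all value symmetries in surjection problems. CP, 2005.
\bibitem{raz} R. Raz. A parallel repetition theorem. SIAM J. Computing 27(3), 1998.
\bibitem{getree} C. Roney-Dougal, I. Gent, T. Kelsey, S. Linton. Tractable symmetry breaking using restricted search trees. ECAI, 2004.
\bibitem{sauer} N. Sauer. On the density of families of sets. J. Combinatorial Theory A 13, 1972.
\bibitem{shelah} S. Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. Pacific J. Mathematics 41, 1972.
\bibitem{tovey} C. Tovey. A simplified NP-complete satisfiability problem. Discrete Applied Mathematics 8, 1984.
\bibitem{unruh} D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
\bibitem{w06} T. Walsh. Symmetry breaking using value precedence. ECAI, 2006.
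\bibitem{w07} T. Walsh. Breaking value symmetry. CP, 2007. arXiv:0903.1146.
\bibitem{w12} T. Walsh. Symmetry breaking constraints: recent results. AAAI, 2012. arXiv:1204.3348.
\end{thebibliography}

\end{document}
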